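\documentclass[epj]{svjour}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newcommand{\erf}{\operatorname{erf}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\prob}{\text{Prob}}
\newcommand{\avg}[1]{\left\langle{#1}\right\rangle}
\newcommand{\ovl}[1]{\overline{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vv}[1]{\boldsymbol{#1}}

\begin{document}

\title{Critical slowing down in multi-frequency minority games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\abstract{The relaxation of the batch minority game with heterogeneous
trading frequencies $f$ and learning rates $\Gamma$ is studied rigorously
near the critical point, for additive decision noise, unbiased initial
conditions and infinitely many agents. A positive fraction of the learning
rates is assumed to be finite. When learning is slow, one explicit
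differential equation governs the critical region on both sides of the
transition. In this regime the critical predictability cannot decay faster
than $t^{-4/3}$, and it attains this rate if and only if
$\Gamma^{-2}f^{-1/2}$ has a finite mean. For the frequency density $\kappa
f^{\kappa-1}$ with $\kappa<1/2$ and a common small learning rate, the
exponent drops to $(2\kappa+1)/(\kappa+1)$. The corresponding lower bound is
also proved at every fixed finite learning rate. If instead $\Gamma\propto
f^\beta$ with $\beta>\kappa$, the exact solution holds without the
slow-learning assumption, and the exponent $(2\kappa+1)/(\kappa+\beta+1)$
takes every value between $0$ and $1$.}

\titlerunning{Critical slowing down in multi-frequency minority games}

\maketitle

\section{Introduction}

Adaptive traders who exploit regularities in prices tend to erase them. One
may ask whether they succeed, and how long it takes. The minority game (MG)
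\cite{cz} gives a sharp answer to the first question. Its $N$ agents react to
one of $P$ information patterns and are rewarded for acting against the
majority. If $\alpha=P/N$ is below a critical value $\alpha_c$, the
predictability $H$ of the excess demand eventually vanishes. Above $\alpha_c$
it does not.

The stationary states have been calculated with replicas \cite{cmz} and with
generating functionals \cite{hc}. Both approaches extend to agents who choose
their strategies stochastically, with a finite learning rate $\Gamma$
\cite{cggs,mc,chs}. When this decision noise is additive, it affects neither
$\alpha_c$ nor the stationary value of $H$.

In the `colored' minority game (CMG) of Marsili and Piai \cite{mp}, each agent
has his own trading frequency $f$. De Martino \cite{dm} derived its phase
diagrams for bimodal and power-law frequency distributions, and included
heterogeneous learning rates. From the stationary states he concluded that
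multiple time scales move the critical point but leave the dynamical critical
behavior unchanged. He also asked what happens when $\Gamma$ and $f$ are
related. Further kinds of time-scale heterogeneity were examined in
\cite{mcz}. We are not aware of an earlier determination of the critical
relaxation of the CMG.

Here we show how far the conclusion of \cite{dm} extends from the stationary
state to the approach to it. We consider the batch CMG with additive decision
noise and unbiased initial conditions, in the limit $N\to\infty$. The joint
law of $f$ and $\Gamma$ is arbitrary, provided that a positive fraction of the
rates is finite. Under a weak-noise condition, which slow learning always
ensures, we reduce the dynamics in the critical region to one differential
equation (stated in Sec.~2 and proved in Secs.~3 and~4). For slow learning
this yields a lower bound of order $t^{-4/3}$ on the critical predictability,
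and a necessary and sufficient condition for attaining it. Bimodal populations
satisfy the condition (Sec.~5). The power law $q(f)=\kappa f^{\kappa-1}$ with
a common rate violates it when $\kappa\le1/2$, and for $\kappa<1/2$ the
exponents vary continuously (Sec.~6). When $\Gamma\propto f^\beta$ with
$\beta>\kappa$, the weak-noise condition holds at fixed learning rates. This
gives markets with one and the same phase diagram whose decay exponent is any
number in $(0,1)$. In Sec.~7 we prove the lower bound for $\kappa<1/2$ at any
fixed finite common rate. Sec.~8 contains our conclusions.

The static part of the argument uses established tools, namely Gaussian
comparison \cite{gordon,toh} and Lindeberg's method \cite{km}. The idea of
comparing gradient descent with a regularization path comes from learning
theory \cite{jdst}, where slowing down near critical points has also been
studied \cite{blb,univ}. Our main step is to show that near $\alpha_c$ this
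path becomes a straight line. The speed along the line can then be computed
from statics.

\section{CMG with finite learning rates}

Let $P/N\to\alpha$. The types $(f_i,\gamma_i)$ of the agents are drawn
independently from a fixed law $\nu$ on $(0,1]\times(0,\infty]$ with
$\nu(\gamma<\infty)>0$. Agent $i$ has learning rate $\Gamma_i=\eps\gamma_i$,
where the overall scale $\eps>0$ need not be small. Given the types, the
strategy entries $a_{ig}^\mu$ ($g=1,2$; $\mu=1,\dots,P$) are independent. They
equal $\pm1$ with probability $f_i/2$ each, and $0$ otherwise.

Put $\vv\xi_i=(\vv a_{i1}-\vv a_{i2})/2$ and $\vv\omega_i=(\vv a_{i1}+\vv
a_{i2})/2$. The batch dynamics of \cite{dm} reads
\begin{gather}
\vv A(t)=\frac1{\sqrt N}\sum_i[\vv\omega_i+s_i(t)\vv\xi_i],\\
y_i(t+1)=y_i(t)-\frac2{\sqrt N}\,\vv\xi_i\cdot\vv A(t),\qquad y_i(0)=0.
\end{gather}
Given the past, the spins are independent, with $\prob\{s_i(t)=\pm1\}\propto
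e^{\pm\Gamma_iy_i(t)}$. For $\Gamma_i=\infty$ this means $s_i=\sign y_i$, with
ties broken by a fair coin. We write $\E$ for the average over this decision
noise at fixed disorder, $|\cdot|$ for the Euclidean norm, and
$\|\cdot\|=(\E|\cdot|^2)^{1/2}$. Our observable is the predictability measured
over the first $t$ steps,
\begin{equation}
H(t)=\frac1P\Big\|\frac1t\sum_{t'<t}\vv A(t')\Big\|^2 .
\end{equation}

The limit $N\to\infty$ is always taken first, and `w.h.p.' means with
probability tending to one over the disorder. Accordingly, `$Q\to0$ along a
sequence of parameters' means that for each $\delta>0$, and each sufficiently
late member of the sequence, $|Q|\le\delta$ w.h.p. The symbols $o(\cdot)$ and
$\sim$ (ratio tending to one) are read in the same way. The letters $c,C$
denote positive constants. We write $\avg{\cdots}$ for the average over
$(f,\gamma)\sim\nu$ and an independent standard Gaussian $z$ of density
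$\varphi$, and $\ovl f=\avg f$.

Define $\vv x_i=\sqrt2\,\vv\xi_i$, whose entries have variance $f_i$, and
\begin{equation}
\vv b=\frac{\sqrt2}N\sum_i\vv\omega_i,\qquad
\vv r_\eta(\vv m)=\eta\vv b+\frac1N\sum_im_i\vv x_i .
\end{equation}
Unless stated otherwise, $\vv m$ ranges over $[-1,1]^N$. The auxiliary
parameter $\eta>0$ is omitted when it equals $1$. The standard norm bound for
matrices with independent, centered, sub-Gaussian entries \cite{versh} gives,
w.h.p. and for all $\vv V$ and $\vv m$,
\begin{equation}\label{norm}
\frac1N\sum_i(\vv x_i\cdot\vv V)^2\le C|\vv V|^2,\qquad|\vv r_\eta(\vv m)|\le C.
\end{equation}
The state of the game is the rescaled cumulative excess demand $\vv
V_t=\eps\sum_{t'<t}\vv r(\vv s(t'))$. Indeed,
\begin{equation}\label{HV}
\Gamma_iy_i(t)=-\gamma_i\,\vv x_i\cdot\vv V_t,\qquad
H(t)=\frac N{2P}\,\frac{\|\vv V_t\|^2}{(\eps t)^2}.
\end{equation}
Let $I(m)=\int_0^m\artanh u\,du$ and introduce the convex function
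\begin{align}
F_\eta(\vv V)&=-\eta\,\vv b\cdot\vv V+\frac1N\sum_i
\frac{\log\cosh(\gamma_i\vv x_i\cdot\vv V)}{\gamma_i}\nonumber\\
&=\max_{\vv m}\Big[-\vv V\cdot\vv r_\eta(\vv m)
-\frac1N\sum_i\frac{I(m_i)}{\gamma_i}\Big].\label{F}
\end{align}
For $\gamma_i=\infty$ the summand in the first line is $|\vv x_i\cdot\vv V|$.
The game is a stochastic subgradient descent on $F$:
\begin{equation}\label{sgd}
-\E[\vv r(\vv s(t))\,|\,\vv V_t]\in\partial F(\vv V_t).
\end{equation}

Throughout, $\lambda=k\sqrt f$. The critical point found in \cite{dm} is the
solution $(\alpha_c,k_c)$, with $k_c>0$, of
\begin{equation}\label{crit}
\alpha=\avg{\lambda^2+\min(z^2,\lambda^2)}=\avg{\erf(\lambda/\sqrt2)}.
\end{equation}
It does not depend on the learning rates. We shall see that it is unique and
that $0<\alpha_c<1$. Let $\phi=1-\erf(k_c\sqrt{f/2})$, which in \cite{dm} is
the frozen fraction at frequency $f$. Define
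\begin{align}
J_1(\lambda,T)&=2\int_0^1\!dm\int_0^{T\artanh m}\!\!du\;m\,\varphi(\lambda m+u),\\
J_2(\lambda,T)&=2\int_0^1\!dm\int_0^{T\artanh m}\!\!du\;u\,\varphi(\lambda m+u).
\end{align}
The learning rates enter the critical dynamics through the function
\begin{equation}\label{B}
B(R)=\avg{\sqrt fJ_2}+\frac{k_c\avg{fJ_1}^2}{2\avg{f(1+\phi)}},
\end{equation}
where $J_1$ and $J_2$ are evaluated at $k=k_c$ and
\begin{equation}\label{T}
T=\frac1{R\gamma\sqrt f}.
\end{equation}

Clearly $J_j$ is nondecreasing in $T$. Rescaling $u$ by $T$ shows that
$J_j/T^j$ is nonincreasing. For $\lambda\ge0$ in a bounded interval we
therefore have
\begin{equation}\label{Jb}
J_j\ge c\min(1,T)^j,\quad J_j+|\partial_\lambda J_j|\le C\min(1,T)^j .
\end{equation}
The upper bound holds because $\varphi$ and $\varphi'$ are bounded and decay
rapidly, and $\artanh$ is square integrable. It follows that $B$ is positive
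and tends to $0$ at infinity, and that
\begin{equation}\label{mono}
B(R)\text{ is nonincreasing},\quad R^2B(R)\text{ is nondecreasing}.
\end{equation}

\begin{theorem}\label{main}
Consider a sequence of triples $(\ell,\eps,\alpha)$ with $\ell\to\infty$ such
that
\begin{equation}\label{scal}
\frac{B(\ell X)}{B(\ell)}\to\mathcal B(X)\ \ (X>0),\qquad
\frac{\alpha-\alpha_c}{2k_cB(\ell)}\to\Delta,
\end{equation}
where $\Delta$ is finite and $\Delta+\mathcal B(0^+)>0$. Assume the weak-noise
condition
\begin{equation}\label{weak}
\frac\eps{\ell B(\ell)}\to0 .
\end{equation}
Put $t_\ell=\ell/(\eps B(\ell))$, and let $X(\tau)$ be the increasing solution
of
\begin{equation}\label{ode}
\dot X=\Delta+\mathcal B(X),\qquad X(0)=0.
\end{equation}
Then for every $\tau_{\max}>0$ there is a unit vector $\vv e$, determined by
the disorder and the parameters, such that
\begin{equation}
\max_{t\le\tau_{\max}t_\ell}\big\|\vv V_t/\ell-X(t/t_\ell)\,\vv e\big\|\to0 .
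\end{equation}
\end{theorem}

By (\ref{mono}), the first limit in (\ref{scal}) always exists along a
subsequence, and $\mathcal B$ is locally Lipschitz. Hence
$\tau=\int_0^XdX'/(\Delta+\mathcal B(X'))$ defines $X(\tau)$ for all $\tau>0$.
This function is concave and continuously differentiable, with $\dot X>0$.

\section{Stationary states with discounted valuations}

We shall compare $\vv V_t$ with the minimizers of $F(\vv V)+p|\vv V|^2/2$,
$p>0$. These are the fixed points of the mean dynamics when old valuations are
discounted, a variant of the game studied in \cite{mmrz,cdmp}. By (\ref{F})
and the minimax theorem,
\begin{align}
\mathcal E_N(p,\eta)&\equiv\max_{\vv V}\Big[-F_\eta(\vv V)-\frac p2|\vv V|^2\Big]
\label{EV}\\
&=\min_{\vv m}\Big[\frac{|\vv r_\eta(\vv m)|^2}{2p}
+\frac1N\sum_i\frac{I(m_i)}{\gamma_i}\Big].\label{Em}
\end{align}
The limit of $\mathcal E_N$ involves
\begin{multline}\label{G}
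G(R,\eta)=\min_{k>0}\Big\{R\Big(\frac\alpha{2k}+\frac{k\eta^2\ovl f}2\Big)\\
+\Big\langle\min_{|m|\le1}\Big[R\sqrt f\Big(\frac\lambda2m^2-zm\Big)
+\frac{I(m)}\gamma\Big]\Big\rangle\Big\}.
\end{multline}

\begin{lemma}\label{static}
For fixed $\alpha,p,\eta>0$ and any $\nu$, including the case
$\gamma\equiv\infty$, $\mathcal E_N(p,\eta)$ converges in probability to
\begin{equation}
\mathcal E(p,\eta)=\max_{R\ge0}\big[G(R,\eta)-pR^2/2\big].
\end{equation}
When $\gamma\equiv\infty$, one may also pin the agents with $f_i\le f_*$ to a
fixed real value $m_*$ in (\ref{Em}). For these types, the inner minimum in
(\ref{G}) is then replaced by the value at $m_*$.
\end{lemma}

\begin{proof}
We condition on the types. Suppose first that the $a_{ig}^\mu$ are Gaussian,
with variance $f_i$. Then $\vv r_\eta(\vv m)=\mathsf Z\vv w/N$, where $\mathsf
Z$ is a standard Gaussian $P\times(N+1)$ matrix and
\[
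\vv w=\Big(\eta\big({\textstyle\sum_if_i}\big)^{1/2},
\sqrt{f_1}\,m_1,\dots,\sqrt{f_N}\,m_N\Big).
\]
We use the convex Gaussian min-max theorem \cite{gordon,toh}. Let $\vv w$ and
$\vv V$ range over compact convex sets, and let $\Psi(\vv w,\vv V)$ be
continuous and convex-concave. With $\vv g,\vv z$ independent standard
Gaussian vectors, put
\begin{align*}
\Phi&=\min_{\vv w}\max_{\vv V}\,[\vv V\cdot\mathsf Z\vv w+\Psi],\\
\Phi'&=\min_{\vv w}\max_{\vv V}\,[\,|\vv w|\,\vv g\cdot\vv V
-|\vv V|\,\vv z\cdot\vv w+\Psi].
\end{align*}
The theorem states that
$\prob\{|\Phi-a|>\delta\}\le2\,\prob\{|\Phi'-a|\ge\delta\}$ for all real $a$
and $\delta>0$.

In (\ref{Em}) write $|\vv r_\eta|^2/2p$ as the maximum of $\vv V\cdot\vv
r_\eta-p|\vv V|^2/2$. By (\ref{norm}) we may impose $|\vv V|\le K$, with $K$ a
large constant. After maximizing over the direction of $\vv V$, the comparison
problem becomes
\[
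\min_{\vv m}\max_{0\le R\le K}\Big[R\,\frac{|\vv g||\vv w|-\vv z\cdot\vv w}N
-\frac{pR^2}2+\frac1N\sum_i\frac{I(m_i)}{\gamma_i}\Big].
\]
It is convex-concave, so we exchange the minimum and the maximum. Up to
uniformly vanishing errors, we replace $|\vv g|$ by $\sqrt{\alpha N}$ and drop
the first coordinate from $\vv z\cdot\vv w$. Next we insert
\[
|\vv w|\sqrt{\alpha/N}=\min_k\Big[\frac\alpha{2k}+\frac{k|\vv w|^2}{2N}\Big].
\]
Here $k$ can be confined to a compact subinterval of $(0,\infty)$, since $|\vv
w|^2/N$ is bounded above and below. The minimum over $\vv m$ now factorizes.
Its $i$-th term vanishes at $R=0$ and is Lipschitz in $(k,R)$ with constant
$C(1+|z_i|)$. The law of large numbers thus holds uniformly in $(k,R)$ and
gives $\mathcal E$. The restriction $R\le K$ is immaterial for large $K$,
because $G\le CR$.

We pass to ternary entries by Lindeberg's method, as in \cite{km}. Fix an
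integer $n$ and restrict each unpinned $m_i$ to multiples of $1/n$. Rounding
toward zero does not increase $I$, so by (\ref{norm}) the minimum (\ref{Em})
changes by $O(1/n)$. Replace it by
\[
\Phi_n=-\frac1{nN}\log\sum_{\vv m}e^{-nN[\cdots]},
\]
where $[\cdots]$ is the bracket in (\ref{Em}). This costs at most
$n^{-1}\log(2n+1)$.

An entry $a=a_{ig}^\mu$ occurs only in the factor $e^{-n\rho^2/2p}$, where
$\rho=\sqrt N r_\eta^\mu(\vv m)$ is affine in $a$ with slope $O(N^{-1/2})$. If
a test function $\chi$ has three bounded derivatives, then
\[
|\partial_a^3\chi(\Phi_n)|\le CN^{-5/2}\big(1+[\,|\rho|^3]_{\rm Gibbs}\big).
\]
The factor $e^{-n\rho^2/2p}$ decreases with $|\rho|$. Deleting it from the
Gibbs measure can therefore only increase $[\,|\rho|^3]_{\rm Gibbs}$. The
resulting measure is independent of all entries with index $\mu$. Hence the
average of $[\,|\rho|^3]_{\rm Gibbs}$ over the entries other than $a$, whether
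ternary or Gaussian, is at most $C(1+|a|^3)$. Replacing the $2NP$ entries one
at a time and matching two moments changes the mean of $\chi(\Phi_n)$ by
$O(N^{-1/2})$. Letting $N\to\infty$ and then $n\to\infty$ completes the
proof.\qed
\end{proof}

For $R>0$ the inner minimizer $m_T$ in (\ref{G}) solves
\begin{equation}\label{mT}
\lambda m+T\artanh m=z,
\end{equation}
with $T$ given by (\ref{T}). For $T=0$ it is
$m_0=\sign(z)\min(1,|z|/\lambda)$. The $k$-derivative of the braces in
(\ref{G}) is
\begin{equation}\label{keq}
\frac R{2k^2}\Big(\avg{\eta^2\lambda^2+\lambda^2m_T^2}-\alpha\Big).
\end{equation}
Since $\lambda|m_T|$ is nondecreasing in $\lambda$, this has a unique zero.
For $\eta=1$ we call it $k(R)$; it satisfies $\alpha/2\le k(R)^2\ovl
f\le\alpha$. By the envelope theorem $G$ is continuously differentiable. It is
also concave in $R$, being an infimum of affine functions. We have
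$\partial_\eta G(R,1)=Rk(R)\ovl f$, and we set
\begin{equation}
v(R)=\partial_RG(R,1).
\end{equation}

Consider first $\gamma\equiv\infty$. Then $G=R\,D(\alpha,\eta)$, where
$D=\min_kd_\eta(k)$ and
\begin{equation}
d_\eta(k)=\frac\alpha{2k}+\frac{k\eta^2\ovl f}2
+\Big\langle\sqrt f\Big(\frac\lambda2m_0^2-zm_0\Big)\Big\rangle .
\end{equation}
Lemma~\ref{static} gives, in probability,
\begin{equation}\label{dist}
\min_{\vv m}|\vv r_\eta(\vv m)|\to\max\{D(\alpha,\eta),0\}.
\end{equation}
At $\eta=1$ the optimal $k$ obeys the first equation in (\ref{crit}). Gaussian
integration by parts then gives $D=(\alpha-\avg{\erf(\lambda/\sqrt2)})/k$,
which is positive for $\alpha\ge1$. The trial function $m=\sign z$ shows that
$D<0$ for small $\alpha$. Finally, $\partial_\alpha D=1/2k>0$. Thus
(\ref{crit}) has a unique solution, with $0<\alpha_c<1$, and at $(\alpha_c,1)$
\begin{equation}\label{Dc}
D=0,\qquad\partial_\alpha D=\frac1{2k_c},\qquad\partial_\eta D=k_c\ovl f .
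\end{equation}
For $\alpha>\alpha_c$, $D^2/2\alpha$ coincides with the stationary
predictability calculated in \cite{dm}.

Return now to general $\nu$, and let $R>0$ be such that $v(R)>0$. Put
$p=v(R)/R$, and let $\vv W_R$ be the maximizer in (\ref{EV}) for $\eta=1$.
Then
\begin{equation}\label{Wopt}
-p\vv W_R\in\partial F(\vv W_R),\qquad F(\vv W_R)\le0 .
\end{equation}
The function $\mathcal E_N$ is convex in $(p,\eta)$, and $(-|\vv W_R|^2/2,\
\vv b\cdot\vv W_R)$ is a subgradient at $(p,1)$. Its limit is differentiable
there, since $R$ is the unique maximizer in the definition of $\mathcal E$.
Subgradients of convex functions converge wherever the limit is
differentiable. So, in probability as $N\to\infty$,
\begin{equation}\label{Wlim}
|\vv W_R|\to R,\qquad\vv b\cdot\vv W_R\to R\,k(R)\ovl f .
\end{equation}
In particular, the mean drift $p\vv W_R$ has limiting length $v(R)$.

\begin{lemma}\label{speed}
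If $R\to\infty$ and $\alpha\to\alpha_c$, at any relative rate, then $k(R)\to
k_c$ and
\begin{equation}
v(R)=(1+o(1))\frac{\alpha-\alpha_c}{2k_c}+(1+o(1))B(R).
\end{equation}
\end{lemma}

\begin{proof}
For $z>0$ and $0<m<1$, (\ref{mT}) shows that $m_T<m<m_0$ exactly when
$0<z-\lambda m<T\artanh m$. Integrate $m$ and $z-\lambda m$ over this region
against $2\varphi(z)$. The first integral is $J_1$, and it equals the
$z$-average of $(m_0^2-m_T^2)/2$. The second is $J_2$, and it equals the
average increase of $\lambda m^2/2-zm$ when $m_0$ is replaced by $m_T$.
Writing $d=d_1$ and using (\ref{keq}), we obtain at $k=k(R)$
\begin{equation}\label{exact}
d'(k)=\avg{fJ_1},\qquad v(R)=d(k)+\avg{\sqrt fJ_2}.
\end{equation}
Now $2k^2d'(k)=\avg{\lambda^2+\min(z^2,\lambda^2)}-\alpha$ is strictly
increasing in $k$, and $\avg{fJ_1}\to0$ by (\ref{Jb}). Hence $k(R)$ and the
minimizer of $d$ both tend to $k_c$. Moreover, $d''$ is continuous in
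$(k,\alpha)$ and equals $\avg{f(1+\phi)}/k_c$ at the critical point. Taylor's
formula gives
\[
d(k(R))=D(\alpha,1)+(1+o(1))\frac{k_c\avg{fJ_1}^2}{2\avg{f(1+\phi)}} .
\]
By (\ref{Jb}), $|\partial_\lambda\log J_j|\le C$ uniformly in $T>0$. Replacing
$k(R)$ by $k_c$ therefore multiplies the averages of $fJ_1$ and $\sqrt fJ_2$
by $1+o(1)$. The claim follows from (\ref{Dc}) and (\ref{B}).\qed
\end{proof}

\section{Dynamics in the critical region}

Let $F^\infty$ denote the function $F$ for deterministic agents,
\begin{equation}
F^\infty(\vv V)=-\vv b\cdot\vv V+\frac1N\sum_i|\vv x_i\cdot\vv V|
=\max_{\vv m}[-\vv V\cdot\vv r(\vv m)].
\end{equation}
It is subadditive and positively homogeneous. Since $(\eta-1)\vv b=\vv
r_\eta(\vv m)-\vv r(\vv m)$ for every $\vv m$, each vector $\vv U$ satisfies
\begin{equation}\label{key}
(\eta-1)\,\vv b\cdot\vv U\le|\vv U|\min_{\vv m}|\vv r_\eta(\vv m)|
+F^\infty(\vv U).
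\end{equation}
This inequality forces the directions $\vv e_R=\vv W_R/|\vv W_R|$ to align.

\begin{lemma}\label{line}
Let $\alpha\to\alpha_c$ and $R,R'\to\infty$, with $v(R)>0$ and $v(R')>0$. Then
\[
F^\infty(\vv e_R)\le o(1),\quad\vv b\cdot\vv e_R\to k_c\ovl f,\quad
|\vv e_R-\vv e_{R'}|\to0 .
\]
\end{lemma}

\begin{proof}
We have $0\le|y|-\gamma^{-1}\log\cosh\gamma y\le\min(|y|,1/\gamma)$. We use
the bound $|y|$ for agents with $\gamma_i<R^{-1/2}$ and the bound $1/\gamma$
for the others. By (\ref{Wopt}), (\ref{norm}) and the Cauchy--Schwarz
inequality,
\[
F^\infty(\vv e_R)\le R^{-1/2}+C\,\nu(\gamma<R^{-1/2})^{1/2}+o(1).
\]
This proves the first claim. The second follows from (\ref{Wlim}) and
Lemma~\ref{speed}. Now fix $\eta>1$ and apply (\ref{key}) to $\vv U=\vv
e_R+\vv e_{R'}$. With (\ref{dist}), this gives
\[
2(\eta-1)k_c\ovl f\le|\vv U|\,D(\alpha_c,\eta)+o(1).
\]
By (\ref{Dc}), $D(\alpha_c,\eta)/(\eta-1)\to k_c\ovl f$ as $\eta\downarrow1$.
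Hence $|\vv U|\to2$, which is the third claim.\qed
\end{proof}

\medskip\noindent\emph{Proof of Theorem~\ref{main}.}
Let $\vv W=\vv W_R$, with $v(R)>0$. Subgradients of a convex function are
monotone, so (\ref{sgd}), (\ref{Wopt}) and (\ref{norm}) give
\begin{multline}\label{step}
\|\vv V_{t+1}-\vv W\|^2-\|\vv V_t-\vv W\|^2\\
\le2\eps p\,\vv W\cdot(\E\vv V_t-\vv W)+C\eps^2 .
\end{multline}
Inequalities of this kind are a standard way to characterize gradient flows
\cite{ags}. In particular, $\|\vv V_{t+1}-\vv W\|^2\le(\|\vv V_t-\vv W\|+\eps
p|\vv W|)^2+C\eps^2$. By induction,
\begin{equation}\label{apriori}
\|\vv V_t-\vv W\|\le|\vv W|+\eps t\,p|\vv W|+\eps\sqrt{Ct}.
\end{equation}

Put $\vv Y_t=\vv V_t/\ell$ and $h=1/t_\ell$. Condition (\ref{weak}) says that
$(\eps/\ell)^2=o(h)$, and it implies $h\to0$. Fix an integer $n$, and set
$\tau_j=j\tau_{\max}/n$ and $R_j=\ell X(\tau_j)$ for $1\le j\le n$. By
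Lemma~\ref{speed},
\[
v(R_j)/B(\ell)\to\dot X(\tau_j)>0 .
\]
So $\vv W_{R_j}$ is defined, with $p_j=v(R_j)/R_j$. Let $\vv e=\vv e_{R_n}$,
which does not depend on $n$. By Lemma~\ref{line} and (\ref{Wlim}),
\begin{equation}\label{wg}
\begin{split}
\vv w_j&\equiv\vv W_{R_j}/\ell=X(\tau_j)\,\vv e+o(1),\\
\vv g_j&\equiv p_j\vv W_{R_j}/B(\ell)=\dot X(\tau_j)\,\vv e+o(1).
\end{split}
\end{equation}
In these variables (\ref{step}) reads
\begin{multline}\label{step2}
\|\vv Y_{t+1}-\vv w_j\|^2-\|\vv Y_t-\vv w_j\|^2\\
\le2h\,\vv g_j\cdot(\E\vv Y_t-\vv w_j)+o(h).
\end{multline}
Concavity gives $\tau\dot X(\tau)\le X(\tau)$, so (\ref{apriori}) yields
\begin{equation}\label{apriori2}
\|\vv Y_t\|\le3X(\tau_j)+o(1)\qquad\text{for }ht\le\tau_j .
\end{equation}

Let $\vv w(\tau)$ be the piecewise linear interpolation of the $\vv w_j$, and
put $Q_t=\|\vv Y_t-\vv w(ht)\|^2$. Fix $\tau_*\in(0,\tau_{\max})$, take $n$ so
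large that $\tau_1<\tau_*$, and consider times with $\tau_*\le
ht\le\tau_{\max}-h$. We write $o_n(1)$ for errors that vanish, uniformly in
these times, when we first go along the sequence and then let $n\to\infty$.

The left side of (\ref{step2}) is affine in $\vv w_j$. We take the convex
combination of (\ref{step2}) over the two grid points adjacent to $ht$. By
(\ref{wg}), (\ref{apriori2}) and the continuity of $\dot X$,
\begin{multline*}
\|\vv Y_{t+1}-\vv w(ht)\|^2-Q_t\\
\le2h\dot X(ht)\,\vv e\cdot[\E\vv Y_t-\vv w(ht)]+h\,o_n(1).
\end{multline*}
On the other hand, $\vv w(ht+h)-\vv w(ht)=h[\dot X(ht)\vv e+o_n(1)]$ and
$\E\vv Y_{t+1}=\E\vv Y_t+o(1)$. Therefore
\begin{multline*}
Q_{t+1}-\|\vv Y_{t+1}-\vv w(ht)\|^2\\
=-2h\dot X(ht)\,\vv e\cdot[\E\vv Y_t-\vv w(ht)]+h\,o_n(1).
\end{multline*}
On adding the two relations the leading terms cancel, so $Q_{t+1}-Q_t\le
h\,o_n(1)$. At the first time with $ht\ge\tau_*$, (\ref{apriori2}) gives
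$Q_t\le16X(\tau_*)^2+o_n(1)$. Summing over $t$, we get
\[
\|\vv Y_t-X(ht)\vv e\|\le4X(\tau_*)+o_n(1)
\]
for $\tau_*\le ht\le\tau_{\max}$. For $ht<\tau_*$ the same bound follows
directly from (\ref{apriori2}). It remains to let $n\to\infty$ and then
$\tau_*\to0$.\qed

\medskip
We now specialize to the critical point. Define $L(u)$ by
$\int_0^{L(u)}dR/B(R)=u$, and let $B_\infty=\lim_{R\to\infty}R^2B(R)$. By
(\ref{mono}), $0<B_\infty\le\infty$.

\begin{theorem}\label{bound}
Let $\alpha=\alpha_c$. If $\eps t\to\infty$ and $\eps\sqrt t/L(\eps t)\to0$,
then
\begin{equation}\label{Hc}
H(t)\sim\frac1{2\alpha_c}\Big[\frac{L(\eps t)}{\eps t}\Big]^2 .
\end{equation}
For every $\nu$ with $\nu(\gamma<\infty)>0$, these conditions hold in the
slow-learning window $\eps^{-1}\ll t\ll\eps^{-4}$. In this window
\begin{equation}\label{lower}
(\eps t)^{4/3}H(t)\to\frac{(3B_\infty)^{2/3}}{2\alpha_c}\in(0,\infty].
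\end{equation}
The limit is finite if and only if
\begin{equation}\label{harris}
\avg{\gamma^{-2}f^{-1/2}}<\infty .
\end{equation}
\end{theorem}

\begin{proof}
Take $\ell=L(\eps t)\to\infty$. By (\ref{mono}),
\[
\frac t{t_\ell}=\int_0^1\frac{B(\ell)}{B(\ell X)}\,dX\in[1/3,1].
\]
Hence $\eps/(\ell B(\ell))\le3\eps^2t/\ell^2\to0$. Every subsequence has a
further subsequence on which (\ref{scal}) holds with $\Delta=0$. On it,
$t/t_\ell$ tends to $\int_0^1dX/\mathcal B(X)$, the time at which $X=1$.
Theorem~\ref{main} gives $\|\vv V_t\|\sim\ell$, which is (\ref{Hc}).

From the definition of $L$ we get $L(u)^3/u\to3B_\infty$. This gives both the
window and (\ref{lower}). As $T\downarrow0$, $J_j/T^j$ increases to $J_j^0$,
where
\begin{align*}
J_1^0(\lambda)&=2\int_0^1m\artanh(m)\,\varphi(\lambda m)\,dm,\\
J_2^0(\lambda)&=\int_0^1\artanh^2(m)\,\varphi(\lambda m)\,dm .
\end{align*}
By monotone convergence,
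\begin{equation}\label{Binf}
B_\infty=\avg{\frac{J_2^0}{\gamma^2\sqrt f}}
+\frac{k_c\avg{\sqrt fJ_1^0/\gamma}^2}{2\avg{f(1+\phi)}} .
\end{equation}
Both $J_j^0$ lie between positive constants. So the first term is finite
exactly under (\ref{harris}), and the second is then finite by the
Cauchy--Schwarz inequality.\qed
\end{proof}

\begin{corollary}\label{power}
Suppose that $B(R)\sim B_0R^{-\theta}$, with $B_0>0$ and $0<\theta\le2$.

(a) Let $\alpha=\alpha_c$, $\eps t\to\infty$ and $\eps\,(\eps
t)^{(\theta-1)/(\theta+1)}\to0$. Then
\begin{equation}
H(t)\sim\frac{[(1+\theta)B_0]^{2/(1+\theta)}}{2\alpha_c}\,
(\eps t)^{-2\theta/(1+\theta)} .
\end{equation}

(b) Let $\alpha\to\alpha_c^\pm$ and
$\eps|\alpha-\alpha_c|^{1/\theta-1}\to0$. Define
\begin{equation}
t_{\rm rel}=\frac{B_0^{1/\theta}}\eps
\Big(\frac{2k_c}{|\alpha-\alpha_c|}\Big)^{1+1/\theta}.
\end{equation}
If $t/t_{\rm rel}\to\tau\in(0,\infty)$, then
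\begin{equation}\label{scaling}
H(t)\sim\frac{(\alpha-\alpha_c)^2}{8\alpha_ck_c^2}
\Big[\frac{X_\pm(\tau)}\tau\Big]^2,
\end{equation}
where $\dot X_\pm=\pm1+X_\pm^{-\theta}$ and $X_\pm(0)=0$.

For $\theta<1$ the conditions on $\eps$ hold at any fixed $\eps>0$.
\end{corollary}

\begin{proof}
Part (a) is (\ref{Hc}) with $L(u)^{1+\theta}\sim(1+\theta)B_0u$. Part (b) is
Theorem~\ref{main} with $\ell^\theta=2k_cB_0/|\alpha-\alpha_c|$.\qed
\end{proof}

As $\tau\to\infty$, the bracket in (\ref{scaling}) tends to $1$ above the
transition and to $0$ below it. The scaling function thus joins the critical
decay to the stationary predictability of either phase.

\section{Bimodal frequency distribution}

The first population studied in \cite{dm} has
\begin{equation}
q(f)=(1-q)\delta(f-1)+q\,\delta(f-f_0),
\end{equation}
where we take $0<q<1$ and $0<f_0\le1$. Give all agents the same learning rate,
so that $\gamma=1$ and $\Gamma=\eps$. Condition (\ref{harris}) holds, and
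Corollary~\ref{power} applies with $\theta=2$ and $B_0=B_\infty$. For slow
learning,
\begin{equation}
H(t)\big|_{\alpha_c}\propto(\Gamma t)^{-4/3},\qquad
\Gamma t_{\rm rel}\propto|\alpha-\alpha_c|^{-3/2}.
\end{equation}
The scaling functions are determined by
\begin{equation}
\tau=X_+-\arctan X_+,\qquad\tau=\artanh X_--X_- .
\end{equation}
Neither they nor the exponents depend on $q$ or $f_0$. In this case the
conclusion of \cite{dm} does extend to the relaxation.

The amplitude, however, diverges when the two time scales separate. As
$f_0\to0$, $k_c$ stays bounded, and (\ref{Binf}) gives
\begin{equation}
B_\infty\sim\frac{qJ_2^0(0)}{\sqrt{f_0}},\qquad
J_2^0(0)=\frac{\pi^2}{12\sqrt{2\pi}} .
\end{equation}
The occasional traders set the relaxation time, although their share of the
trades tends to zero.

\section{Power-law frequency distribution}

We next take the scale-free distribution of \cite{mp,dm}. Following the
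suggestion at the end of \cite{dm}, we tie the learning rate to the frequency:
\begin{equation}\label{pl}
q(f)=\kappa f^{\kappa-1},\qquad\Gamma=\eps f^\beta,\qquad\kappa>0,\ \beta\ge0 .
\end{equation}
The value $\beta=0$ corresponds to a common rate. Put
\begin{equation}
\theta=\frac{2\kappa+1}{2\beta+1}.
\end{equation}
Condition (\ref{harris}) is equivalent to $\theta>2$. In that range the
exponents and scaling functions are those of Sec.~5.

For $\theta\le2$ we substitute $w=1/T=Rf^{\beta+1/2}$ and obtain
\begin{equation}\label{subst}
\avg{\sqrt fJ_2}=\frac{2\kappa R^{-\theta}}{2\beta+1}
\int_0^Rw^{\theta-1}J_2(k_c\sqrt f,1/w)\,dw .
\end{equation}
Here $f\to0$ whenever $w/R\to0$. The second term of (\ref{B}) is negligible.
Indeed, for $0<\theta'\le1$ with $\theta'<\theta$, (\ref{Jb}) gives
\begin{equation}\label{negl}
\avg{fJ_1}\le C\avg{\sqrt f\,T^{\theta'}}=O(R^{-\theta'}).
\end{equation}
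We may choose $\theta'>\theta/2$ if $\theta<2$, and $\theta'=1$ if $\theta=2$.

If $\theta<2$, (\ref{Jb}) justifies dominated convergence in (\ref{subst}).
Since $J_2(0,1/w)=\avg{|z|(1-\tanh w|z|)}$, we find $B(R)\sim
B_0R^{-\theta}$ with
\begin{equation}
B_0=\frac{2\kappa\avg{|z|^{1-\theta}}}{2\beta+1}
\int_0^\infty w^{\theta-1}(1-\tanh w)\,dw .
\end{equation}
Under the conditions of Corollary~\ref{power}, therefore,
\begin{equation}\label{expo}
\begin{split}
H(t)\big|_{\alpha_c}&\propto(\eps t)^{-(2\kappa+1)/(\kappa+\beta+1)},\\
\eps t_{\rm rel}&\propto|\alpha-\alpha_c|^{-2(\kappa+\beta+1)/(2\kappa+1)}.
\end{split}
\end{equation}
If $\theta=2$, the integrand in (\ref{subst}) is at most $C\min(w,1/w)$, and
it is asymptotic to $J_2^0(0)/w$ for $1\ll w\ll R$. Thus $B(R)$ is asymptotic
to a multiple of $R^{-2}\log R$.

For a common learning rate, in the window $\Gamma^{-1}\ll t\ll\Gamma^{-4}$,
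Theorem~\ref{bound} now gives
\begin{equation}\label{three}
H(t)\big|_{\alpha_c}\propto
\begin{cases}
(\Gamma t)^{-4/3}&\kappa>1/2,\\
(\Gamma t)^{-4/3}(\log\Gamma t)^{2/3}&\kappa=1/2,\\
(\Gamma t)^{-(2\kappa+1)/(\kappa+1)}&\kappa<1/2.
\end{cases}
\end{equation}
The critical line $\alpha_c(\kappa)$ of \cite{dm} is thus divided at
$\kappa=1/2$. The exponents are constant on one part and vary continuously on
the other.

When $\beta>\kappa$ we have $\theta<1$. Then (\ref{expo}) and the scaling form
(\ref{scaling}) hold at \emph{any fixed} $\eps$. As $\beta$ runs through
$(\kappa,\infty)$, the decay exponent takes every value in $(0,1)$, while
$\alpha_c$ does not change.

Fixed-rate examples also exist when $f$ and $\Gamma$ are independent, as they
are in \cite{dm}. Let $q(f)$ be arbitrary, and let $\gamma$ have density
$\theta\gamma^{\theta-1}$ on $(0,1]$, with $0<\theta<1$. The substitution
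$w=R\gamma\sqrt f$ and the bound (\ref{negl}) give $B(R)\sim B_0R^{-\theta}$,
where
\begin{equation}
B_0=\theta\Big\langle f^{(1-\theta)/2}
\int_0^\infty w^{\theta-1}J_2(k_c\sqrt f,1/w)\,dw\Big\rangle .
\end{equation}
Corollary~\ref{power} again applies at any fixed $\eps$.

\section{Power-law frequencies at a fixed learning rate}

For a common rate $\Gamma$ that is held fixed, the weak-noise condition fails
at long times. We show that the last line of (\ref{three}) survives as a lower
bound.

\begin{theorem}\label{fixed}
Let $q(f)=\kappa f^{\kappa-1}$ with $0<\kappa<1/2$, let all agents have the
same rate $\Gamma\in(0,\infty)$, and let $\alpha=\alpha_c$. There are $c,C>0$,
depending only on $\kappa$ and $\Gamma$, such that for each sufficiently large
$t$, w.h.p.,
\begin{equation}
c\,t^{-(2\kappa+1)/(\kappa+1)}\le H(t)\le C\,t^{-1}.
\end{equation}
\end{theorem}

\begin{proof}
Take $\gamma=1$ and $\eps=\Gamma$. Write $[\cdots]_t$ for the average over the
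decision noise and over the times $0\le t'<t$. Convexity, (\ref{sgd}) and
$F(\vv 0)=0$ give
\[
\|\vv V_{t+1}\|^2\le\|\vv V_t\|^2-2\eps\,\E F(\vv V_t)+C.
\]
Since $F\ge F^\infty-1$, summation yields
\begin{equation}\label{energy}
\|\vv V_t\|^2+2\eps t\,[F^\infty(\vv V)]_t\le Ct .
\end{equation}
In particular, $[F^\infty(\vv V)]_t\le C$. We also have $F^\infty(\vv
V)\ge-|\vv V|\min|\vv r|$. Here $|\vv V_{t'}|\le Ct$, and $\min|\vv r|\to0$ by
(\ref{dist}). So (\ref{energy}) proves the upper bound.

For the lower bound, set
\[
f_*=t^{-1/(\kappa+1)},\qquad S=\{i:f_i\le f_*\},\qquad\varrho=f_*^\kappa ,
\]
so that $|S|/N\to\varrho$. By (\ref{HV}), it suffices to prove $|\E\vv
V_t|\ge c/\sqrt{f_*}$.

\emph{Step 1: the preferences in $S$ cannot be atypically large.} We claim
that w.h.p., for all $\vv V$,
\begin{equation}\label{deloc}
\frac1{N\sqrt{f_*}}\sum_{i\in S}|\vv x_i\cdot\vv V|
\le C\varrho|\vv V|+F^\infty(\vv V).
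\end{equation}
For $\vv\sigma\in\{\pm1\}^S$, let $\Phi_{\vv\sigma}$ be the minimum of $|\vv
r(\vv m)|$ with $m_i=\sigma_i/\sqrt{f_*}$ on $S$ and $|m_i|\le1$ elsewhere.
Use the pinned form of Lemma~\ref{static}, with the trial value $k=k_c$. When
all $\sigma_i=1$, the limit of $\Phi_{\vv\sigma}$ is at most
\[
d(k_c)+\Big\langle\Big(\sqrt f|z|+\frac{k_cf}{2f_*}\Big)
\mathbf 1_{f\le f_*}\Big\rangle\le C\varrho ,
\]
because $d(k_c)=0$.

Condition on the types, on all $\omega_i^\mu$ and $|x_i^\mu|$, and on $\vv
x_i$ for $i\notin S$. The signs of the remaining $x_i^\mu$ are independent and
uniform, since exchanging $a_{i1}^\mu$ and $a_{i2}^\mu$ flips $x_i^\mu$ and
preserves $\omega_i^\mu$. All the $\Phi_{\vv\sigma}$ thus have the same
conditional law, and w.h.p. its median is at most $C\varrho$. Each
$\Phi_{\vv\sigma}$ is the distance from a linear function of the signs to a
convex set. It is therefore convex, with a Lipschitz constant $\Lambda$ given
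by
\[
\Lambda^2=\frac1{N^2f_*}\max_\mu\sum_{i\in S}(x_i^\mu)^2\le\frac{2\varrho}N .
\]
The last bound holds w.h.p. by Hoeffding's inequality. By Talagrand's
inequality \cite{tal}, a convex $\Lambda$-Lipschitz function of independent
signs deviates from its median by more than $u$ with probability at most
$4e^{-u^2/16\Lambda^2}$. A union bound over the $2^{|S|}$ choices gives
$\max_{\vv\sigma}\Phi_{\vv\sigma}\le C\varrho$ w.h.p.

Given $\vv V$, choose $\sigma_i=\sign(\vv x_i\cdot\vv V)$, and let $\vv m$
attain $\Phi_{\vv\sigma}$. Let $\vv m'$ equal $\vv m$ off $S$ and $0$ on $S$.
The left side of (\ref{deloc}) is $\vv V\cdot\vv r(\vv m)-\vv V\cdot\vv r(\vv
m')$, which proves the claim.

\emph{Step 2: the case $[\,|\vv V|\,]_t\le\delta/\sqrt{f_*}$.} Here $\delta>0$
is a small constant, chosen below. Put $\ovl{\vv m}=[\vv s]_t$, so that $\E\vv
V_t=\eps t\,\vv r(\ovl{\vv m})$. From $|\tanh y|\le|y|$, (\ref{deloc}) and
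(\ref{energy}),
\begin{equation}\label{small}
\frac1N\sum_{i\in S}|\ovl m_i|\le C\delta\varrho+C\sqrt{f_*}\le2C\delta\varrho
\end{equation}
for large $t$. The last inequality uses $\kappa<1/2$.

Now apply Lemma~\ref{static} to the same strategies, with the auxiliary rates
$\gamma=f_*^{-1/2}$ on $S$ and $\gamma=\infty$ elsewhere. At $R=1$ we have
$T\ge1$ on $S$. The concavity of $G$, (\ref{exact}), the inequality $d\ge0$
and (\ref{Jb}) give
\[
G(1,1)\ge v(1)\ge\avg{\sqrt fJ_2}\ge c\varrho\sqrt{f_*}\equiv p .
\]
Thus $\mathcal E(p,1)\ge p/2$. Since $I(m)\le|m|$, it follows that w.h.p., for
all $\vv m$,
\[
\frac{|\vv r(\vv m)|^2}{2p}+\frac{\sqrt{f_*}}N\sum_{i\in S}|m_i|\ge\frac p3 .
\]
If $\delta$ is small enough, (\ref{small}) forces $|\vv r(\ovl{\vv m})|\ge
p/2$. Hence $|\E\vv V_t|\ge c\,tf_*^{\kappa+1/2}=c/\sqrt{f_*}$.

\emph{Step 3: the case $[\,|\vv V|\,]_t>\delta/\sqrt{f_*}$.} It is enough to
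prove
\begin{equation}\label{noreturn}
|\E\vv V_t|\ge c\,[\,|\vv V|\,]_t-C .
\end{equation}
We first show that w.h.p., for some $c_1>0$ and all $\vv V$,
\begin{equation}\label{l1}
\vv b\cdot\vv V+F^\infty(\vv V)=\frac1N\sum_i|\vv x_i\cdot\vv V|\ge c_1|\vv V| .
\end{equation}
We use the following result of \cite{lprt}. Let an $M\times P$ matrix have
independent, symmetric, uniformly bounded entries whose variances are bounded
below, and let $M/P$ exceed a constant greater than $1$. Then, for large $P$,
its least singular value is at least $c\sqrt M$ with probability at least
$1-e^{-cM}$.

Choose $f_1>0$ so that the fraction of agents with $f_i\ge f_1$ exceeds
$\alpha_c$, and take their vectors $\vv x_i$ as rows. By a union bound, the
singular value estimate survives the deletion of any $\lceil\delta'N\rceil$
rows, for a small constant $\delta'>0$. Delete the rows with the largest $|\vv
x_i\cdot\vv V|$. Each remaining value is at most $\sum_i|\vv x_i\cdot\vv
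V|/(\delta'N)$, and (\ref{l1}) follows.

At $\alpha_c$, (\ref{exact}) gives $v(R)>0$ for all $R$. For a unit vector
$\vv V$, apply (\ref{key}) with $\eta>1$ to $\vv U=\vv V+K\vv e_R$. Use $|\vv
U|\le K+\vv e_R\cdot\vv V+1/(2K)$, and put $\zeta=\min|\vv r_\eta|/(\eta-1)$.
Together with (\ref{l1}), this gives
\begin{multline*}
\zeta\,\vv e_R\cdot\vv V\ge c_1-\frac\eta{\eta-1}F^\infty(\vv V)\\
-\Big[K(\zeta-\vv b\cdot\vv e_R)+\frac\zeta{2K}
+\frac{KF^\infty(\vv e_R)}{\eta-1}\Big].
\end{multline*}
Choose first $K$ large, then $\eta$ close to $1$, and then $R$ large. By
(\ref{dist}), (\ref{Dc}) and Lemma~\ref{line}, $\zeta$ is then close to
$k_c\ovl f$, and the bracket is at most $c_1/2$. We extend the inequality to
all $\vv V$ by homogeneity and average it, using (\ref{energy}):
\[
[\vv e_R\cdot\vv V]_t\ge c\,[\,|\vv V|\,]_t-C .
\]
The constants do not depend on $R$, so we may also require $F^\infty(\vv
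e_R)\le1/t$. Then $\vv e_R\cdot\vv r(\vv s)\ge-1/t$ for every $\vv s$.
Consequently $\vv e_R\cdot\vv V_t\ge\vv e_R\cdot\vv V_{t'}-\eps$ for all
$t'<t$, and (\ref{noreturn}) follows.\qed
\end{proof}

\section{Summary and discussion}

We have determined the critical relaxation of the batch CMG with additive
decision noise and unbiased initial conditions, under the weak-noise condition
(\ref{weak}). The static picture of \cite{dm} is confirmed: by (\ref{dist})
and (\ref{Dc}), the least attainable predictability vanishes quadratically at
the point (\ref{crit}), for every frequency distribution. For slow learning,
the relaxation has the homogeneous form precisely when $\Gamma^{-2}f^{-1/2}$
has a finite mean, and it is slower otherwise. At fixed learning rates, every
decay exponent in $(0,1)$ occurs along the critical line of \cite{dm}. No
positive decay exponent can therefore be guaranteed from the frequency
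distribution alone.

The mechanism can be read off from (\ref{B}). At $\alpha_c$ the market needs
the full contribution of all its agents in order to become efficient. An agent
of frequency $f$ can contribute an amount of order $\sqrt f$, but he commits
to a strategy only when $\gamma\sqrt f\,|\vv V|$ is of order one. The
occasional traders, who are the most likely to be frozen in the stationary
state \cite{mp,dm}, are thus the last to freeze. When they are numerous
enough, their missing contribution determines the predictability.

Some questions are not settled here. For fixed learning rates with $\ell
B(\ell)$ bounded, we have not found the exact exponent. In particular,
Theorem~\ref{fixed} leaves a gap, which closes only as $\kappa\to0$. The
purely deterministic game and multiplicative decision noise also lie outside
Theorem~\ref{main}. Treating these cases would seem to require control of the
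fluctuations of the fickle agents, which (\ref{step}) bounds only by their
total size.

\end{document}
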